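\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{overview}{Overview}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{The nonlinear Brascamp--Lieb polyhedron}
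\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider local Brascamp--Lieb inequalities in which the linear mappings are replaced by arbitrary polynomial, or smooth semialgebraic, mappings. No transversality or curvature is assumed. We prove that the closure of the set of admissible exponents is always a convex polytope with rational vertices. In particular, up to its boundary, the $L^p \to L^q$ diagram of every semialgebraic Radon-like transform is a rational polygon, whatever the dimension and codimension. Geometric programming with variable frames reduces the inequality to infinitely many conditions on the orders of vanishing of Jacobians. A finiteness theorem for partial differential inequalities in power series fields then shows that finitely many linear conditions suffice.
\end{abstract}

\maketitle

\section{Background and motivation}

Given an open set $U \subseteq \R^n$ and smooth mappings $\pi_i : U \to \R^{n_i}$, where $i \in [\ell]$ and $n_i \leq n$, we call $\bth \in [0,1]^\ell$ \emph{admissible} if for every compact $K \subset U$ there is $C < \infty$ such that
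\begin{equation} \label{e:BL}
\int_K \prod_{i=1}^\ell f_i(\pi_i(x))^{\theta_i} \, \mathrm{d}x \leq C \prod_{i=1}^\ell \bigg( \int_{\R^{n_i}} f_i \bigg)^{\theta_i}
\end{equation}
for all non-negative Borel functions $f_i$. Factors with $\theta_i = 0$ are omitted. We write $\mathcal{P}(\bpi)$ for the set of admissible exponents.

For linear surjections, Bennett--Carbery--Christ--Tao \cite{BCCT, BCCT_MRL} proved that $\bth$ is admissible exactly when
\begin{equation} \label{e:linear}
\codim V \geq \sum_{i=1}^\ell \theta_i \codim (\pi_i V) \qquad \text{for all $V \leq \R^n$.}
\end{equation}
The integers here are bounded, so $\mathcal{P}(\bpi)$ is a polytope, the local form of the \emph{Brascamp--Lieb polyhedron}. Bez--Gauvan--Tsuji \cite{BGT} recently gave a new account of the global form. For a fixed choice of orthonormal frames the gaussian problem is an unconstrained geometric program, and the polyhedron is read off from the intersection, over all frames, of the associated matroid polytopes.

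For nonlinear mappings, the theorem of Bennett--Bez--Buschenhenke--Cowling--Flock \cite{BBBCF} gives \eqref{e:BL} when the linearised data have finite Brascamp--Lieb constant. Curvature can produce many more inequalities than this (see \cite{BB} for a survey). Indeed, the case $\ell = 2$ already contains the $L^p$-improving problem for the Radon-like transforms
\begin{equation} \label{e:Radon}
T_\chi f(x) = \int f(\gamma(x,s)) \chi(x,s) \, \mathrm{d}s.
\end{equation}
When the fibres of the $\pi_i$ are curves, the closure of $\mathcal{P}(\bpi)$ is known. Following work of Christ \cite{Christ} and Seeger \cite{Seeger}, it was determined by Tao--Wright \cite{TW} for $\ell = 2$ and by Stovall \cite{Stovall} for general $\ell$, and it is governed by a Newton polytope built from Lie brackets. For fibres of higher dimension, the most general results known to us are due to Gressman. He found a testing condition on a critical scaling line \cite{G1}, and characterised the operators with the best possible mapping properties \cite{G2}; see also Rose \cite{Rose}. As far as we know, it has remained open whether the region of boundedness has finitely many sides in general, or whether critical exponents must be rational.

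Our main result, Theorem \ref{t:main}, settles both questions in the algebraic category. \emph{If $U$ is semialgebraic and the $\pi_i$ are smooth and semialgebraic (for example, polynomial), then the closure of $\mathcal{P}(\bpi)$ is a convex polytope with rational vertices.}

The proof begins with a substitute for \eqref{e:linear}. For a power series mapping $\psi(t,u)$, where $t$ is a single variable, let $\ord \psi$ be the largest $a \leq \infty$ such that $t^a$ divides all maximal minors of $\partial_u \psi$. Let $\mathcal{Q}(\bpi)$ be the set of $\bth \in [0,1]^\ell$ for which
\begin{equation} \label{e:arcs}
\ord \phi \geq \sum_{i=1}^\ell \theta_i \ord (\pi_i \circ \phi)
\end{equation}
for every polynomial mapping $\phi : \R \times \R^n \to \R^n$ with $\phi(0,0) \in U$. For linear data, letting $\phi(t,\cdot)$ act as $1$ on $V$ and as $t$ on $V^\perp$ gives \eqref{e:linear}. We show that $\mathcal{Q}(\bpi)$ is the closure of $\mathcal{P}(\bpi)$. Here we use the viewpoint of \cite{BGT}, with the frames now varying from point to point and treated as new coordinates.

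By itself this says nothing about the shape of the region. Neither the degree of $\phi$ nor the integers in \eqref{e:arcs} are bounded, and every closed convex set is an intersection of countably many rational half-spaces. The main new ingredient is Theorem \ref{t:finite}, which shows that the orders of vanishing attainable by solutions of a system of partial differential inequalities are governed by finitely many linear forms. For one derivation, results of this kind go back to Scanlon's work on valued differential fields \cite{Scanlon} (see also \cite{ADH}). Jacobians require several commuting derivations, and then overdetermined systems and their compatibility conditions have to be dealt with.

\begin{overview}
Section \ref{section:finite} contains the finiteness theorem. Section \ref{section:frames} is independent of it and concerns geometric programming with variable frames. In Section \ref{section:poly} we prove the main theorem and apply it to Radon-like transforms. Standard facts about semialgebraic sets and real closed fields, for which we refer to \cite{BCR}, are used throughout.
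\end{overview}

\section{Differential inequalities in power series fields} \label{section:finite}

Let $\Delta = \{\partial_1,\ldots,\partial_n\}$. A \emph{$\Delta$-field} is a field $k$ of characteristic zero on which $\Delta$ acts by commuting derivations. We write $k[\Delta]$ for the ring of linear differential operators, $k\{z\}$ for the differential polynomials in one unknown, and $k\langle x \rangle$ for the $\Delta$-field generated by an element $x$ of an extension. A \emph{syzygy} of $L_1,\ldots,L_r \in k[\Delta]$ is a tuple $(S_j)$ in $k[\Delta]$ with $\sum S_jL_j = 0$. We call $k$ \emph{linearly closed} if the system $L_jw = e_j$ has a solution in $k$ whenever $\sum S_je_j = 0$ for every syzygy.

Such a compatible system is always solvable in a purely transcendental extension, since the quotient of $k\{z\}$ by the differential ideal generated by the $L_jz - e_j$ is a polynomial ring. Orderings extend to these extensions, and derivations extend to real closures. By iteration we may therefore fix a real closed, linearly closed $\Delta$-field $\Bbbk \supset \R(u_1,\ldots,u_n)$, in which $\partial_j$ extends $\partial/\partial u_j$ and the $u_j$ are infinitesimal. On $\Bbbk((t))$ the derivations act coefficientwise, $v$ denotes the order in $t$, and the sign of a series is that of its leading coefficient.

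\begin{theorem} \label{t:finite}
Consider a finite Boolean combination of real polynomial inequalities in the components of $c \in \Bbbk^M$, the derivatives (of order $\geq 0$) of the components of $\phi \in \Bbbk((t))^{M'}$, and $t^{a_1},\ldots,t^{a_r}$. Let $\Sigma$ be the set of $a \in \Z^r$ for which there is a solution $(c,\phi)$. Then there are finitely many integer linear forms whose signs determine whether a point of $\Q^r$ belongs to $\Q_{>0}\Sigma$.
\end{theorem}

Fix a non-principal ultrafilter on $\mathbb{N}$ and denote ultrapowers by a star. We compare the ultrapower $\K = \Bbbk((t))^*$, which is countably saturated, with the field $\mathbb{H} = \Bbbk^*((t^{\Z^*}))$ of Hahn series, that is, series with well-ordered support. Both contain the monomials $ct^\gamma$ with $c \in \Bbbk^*$ and $\gamma \in \Z^*$. In both, every non-zero element has a leading monomial, and $v(\partial_j f) \geq v(f)$.

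\subsection{Hensel systems}

Let $F$ be a $\Delta$-subfield of $\K$ or $\mathbb{H}$ containing the leading coefficients of its elements. Write $\cO$, $\fm$ and $k$ for its valuation ring, maximal ideal and residue field, and use a bar for reduction modulo $\fm$. Let $\mathcal{B}$ be the ring of fractions $f/(1+g)$, where $f \in \cO\{z\}$ and $g$ is a differential polynomial with coefficients in $\fm$. We call $q_1,\ldots,q_r \in \mathcal{B}$ a \emph{Hensel system} if
\begin{itemize}
\item $\bar{q}_j = c_j + \bar{L}_jz$ with $c_j \in k$ and $\bar{L}_j \in k[\Delta]$, and
\item each syzygy of $(\bar{L}_j)$ is the reduction of some $S \in \mathcal{B}[\Delta]^r$ with $\sum S_jq_j = 0$.
\end{itemize}

\begin{lemma} \label{l:Hensel}
A Hensel system over $F \subseteq \K$ has a zero $z \in \K$ with $v(z) \geq 0$.
\end{lemma}
\begin{proof}
Choose finitely many generators $\bar{S}$ of the syzygies. A Gr\"obner basis computation certifies that they generate, by finitely many equations and inequations in the coefficients and their derivatives. By {\L}o\'s's theorem it therefore suffices to work in $\Bbbk((t))$.

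Suppose that $z \in \Bbbk[[t]]$, $b \geq 0$ and $q_j(z) = e_jt^b + O(t^{b+1})$. The lifted syzygies give $\sum \bar{S}_je_j = 0$, so there is $w \in \Bbbk$ with $\bar{L}_jw = -e_j$. Then $q_j(z + wt^b) = O(t^{b+1})$. Starting from $z = 0$, these corrections converge to a zero.
\end{proof}

\begin{lemma} \label{l:syzygy}
Let $N \subseteq F[\Delta]$ be a left ideal and $N_d$ its subspace of operators of order at most $d$. There are $L_j \in N_{d_j} \cap \cO[\Delta]$, $j \in [r]$, such that for every $d$ the operators $\partial^\alpha L_j$ with $|\alpha| + d_j \leq d$ span $N_d \cap \cO[\Delta]$ over $\cO$. Moreover, every syzygy of $(\bar{L}_j)$ lifts to a syzygy of $(L_j)$ in $\cO[\Delta]^r$.
\end{lemma}
\begin{proof}
Each $N_d \cap \cO[\Delta]$ is a direct summand of a finite free $\cO$-module. Their reductions form a graded left ideal in the Rees algebra $\bigoplus_d k[\Delta]_{\leq d}$, which is Noetherian. Lifting homogeneous generators and applying Nakayama's lemma gives the first claim. If $S$ is any lift of a syzygy of $(\bar{L}_j)$, then $\sum S_jL_j = c\sum S_j'L_j$ for some $c \in \fm$ and $S' \in \cO[\Delta]^r$. Thus $S - cS'$ is the required lift.
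\end{proof}

\subsection{Embeddings of Hahn series}

For $x \in \mathbb{H}$, the \emph{truncation} $x|_\gamma$ is the sum of the terms with exponent less than $\gamma$. A field generated by a truncation-closed set is truncation-closed (Mourgues--Ressayre \cite{MR}; see \cite[Theorem 1.1]{vdD}). We call a countable truncation-closed $\Delta$-subfield $E \subset \mathbb{H}$ \emph{good} if
\[
k_E(t^{\Gamma}) \subseteq E \subseteq k_E((t^{\Gamma}))
\]
for a $\Delta$-subfield $k_E \subset \Bbbk^*$ and a subgroup $\Gamma = \Gamma_E \subset \Z^*$.

Given an order-preserving additive injection $\lambda : \Gamma_E \to \Z^*$, a \emph{$\lambda$-embedding} is a homomorphism of $\Delta$-fields $\iota : E \to \K$ such that $\iota(ct^\gamma) = ct^{\lambda\gamma}$ and $v(\iota f) = \lambda v(f)$. It preserves leading coefficients, and hence signs.

\begin{lemma} \label{l:extend}
Let $\iota$ be a $\lambda$-embedding of a good field $E$. Suppose that $x \in \mathbb{H} \setminus E$, that $\supp x$ has no largest element, and that $x|_\gamma \in E$ for all $\gamma \in \supp x$. Let $\fp \subset E\{z\}$ be the ideal of $x$. Call $x' \in \K$ a \emph{limit} if $v(x' - \iota(x|_\gamma)) \geq \lambda\gamma$ for all $\gamma \in \supp x$. Then:
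\begin{itemize}
\item[(a)] some limit is a zero of $\iota\fp$;
\item[(b)] for any such limit, $x \mapsto x'$ extends $\iota$ to a $\lambda$-embedding of the good field $E\langle x \rangle$.
\end{itemize}
\end{lemma}
\begin{proof}
Truncation commutes with $\Delta$, so $E\langle x \rangle$ is good. Below, ``large $\gamma$'' refers to $\gamma \in \supp x$. Call $P \in E\{z\}$ \emph{steady} if for large $\gamma$ we have $P(x|_\gamma + t^\gamma z) = c(1+g)$, where $c \in E^\times$ and $g$ has coefficients in $\fm$. In that case $v(P(x)) = v(c)$, and $v((\iota P)(x')) = \lambda v(c)$ for every limit $x'$. We prove two claims.
\begin{itemize}
\item[(1)] Every $P$ is congruent modulo $\fp$ to zero or to a steady polynomial.
\item[(2)] There are differential rational functions $Q_1,\ldots,Q_r$ over $E$ such that the $t^{-\gamma}Q_j(x|_\gamma + t^\gamma z)$ form a Hensel system for large $\gamma$, and any limit which is a zero of the $\iota Q_j$ is a zero of $\iota\fp$.
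\end{itemize}
Claim (1) gives (b). Claim (2) gives (a), by Lemma \ref{l:Hensel} and countable saturation.

Let $C$ be the initial segment of $\Gamma$ generated by $\supp x$, and let $H = \{h \in \Gamma : h + C = C\}$. This is a convex subgroup. Put $E_H = E \cap k_E((t^H))$, and use a dot for reduction modulo $H$. By truncation, $E_H$ maps isomorphically onto the residue field of the coarser valuation $\dot{v}$ on $E$.

\emph{Case A: the image of $\supp x$ in $\Gamma/H$ has a largest element.} After subtracting a truncation and dividing by a monomial, we may assume that $\supp x$ is a cofinal subset of $H$. Every polynomial in $E_H\{z\} \setminus \fp$ is then steady, by continuity. Any $P \in E\{z\}$ can be written as $\sum e_jP_j$, with $P_j \in E_H\{z\}$ and with $e_j \in E^\times$ having distinct values under $\dot{v}$. Discarding the $P_j$ which lie in $\fp$ proves (1). It also shows that $\fp$ is generated by $\fp \cap E_H\{z\}$.

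For (2), let $F = E_H\langle x \rangle$. Let $A$ be the localisation of $E_H\{z\}$ at $\fp \cap E_H\{z\}$, and $\fn$ its maximal ideal. Let $\fn_d \subseteq \fn$ be the finitely generated ideal generated by the polynomials in $\fp \cap E_H\{z\}$ of order at most $d$. Finally, let $N \subseteq F[\Delta]$ be the annihilator of $dx$ in the module of K\"ahler differentials $\Omega_{F/E_H}$. Since all field extensions here are separable, linearisation at $x$ gives isomorphisms
\[
\fn_d/\fn\fn_d \cong N_d,
\]
and it commutes with $\Delta$.

Take $L_j$ from Lemma \ref{l:syzygy} and choose $Q_j \in \fn_{d_j}$ with linearisation $L_j$. By Nakayama's lemma, the $\partial^\alpha Q_j$ with $|\alpha| + d_j \leq d$ generate $\fn_d$. Denominators from $A$ are steady and so do not vanish at limits. This gives the last assertion of (2).

Now let $S \in \cO_F[\Delta]^r$ be a syzygy of $(L_j)$, and lift its coefficients to $A$. Then $\sum S_jQ_j \in \fn\fn_d$ for some $d$. After changing the coefficients by elements of $\fn$, we therefore have $\sum S_jQ_j = 0$ exactly. Substitute $x|_\gamma + t^\gamma z$ for $z$. As $\gamma$ increases cofinally in $H$, Taylor's formula shows that these finitely many coefficients eventually lie in $\mathcal{B}$ and reduce to those of $\bar{S}$. It shows likewise that $t^{-\gamma}Q_j$ eventually lies in $\mathcal{B}$ and reduces to a constant plus $\bar{L}_jz$. Only finitely many syzygies need to be lifted, so (2) follows.

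\emph{Case B: the image of $\supp x$ in $\Gamma/H$ has no largest element.} Consider the left ideal
\[
N = \{L \in E_H[\Delta] : Lx \in E\},
\]
and choose monomials $\partial^\alpha$, $\alpha \in B$, forming a basis of $E_H[\Delta]/N$. Modulo the elements $Lz - Lx$ of $\fp$, where $L \in N$, every differential polynomial is an ordinary polynomial $P$ in the variables $\partial^\alpha z$, $\alpha \in B$. Write $P_\kappa$ for its Taylor coefficients at $x$. We claim that if $P \neq 0$, then for large $\gamma$
\begin{equation} \label{e:steady}
\dot{v}(P(x)) < \dot{v}(P_\kappa) + |\kappa|\dot{\gamma} \qquad (\kappa \neq 0).
\end{equation}
This implies that $P$ is steady.

We use induction on the degree, constants being trivial. Write $P_\alpha$ for the coefficients of first order, and multiply $P$ by a monomial so that $\min_\alpha \dot{v}(P_\alpha) = 0$. The inductive hypothesis, applied to the first partial derivatives of $P$, gives $\gamma_1 \in \supp x$ with
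\[
\dot{v}(P_\kappa) + (|\kappa|-1)\dot{\gamma}_1 > 0 \qquad (|\kappa| \geq 2).
\]
It also gives $c_\alpha \in E_H$, not all zero, with $\dot{v}(P_\alpha - c_\alpha) > 0$. Put $L = \sum c_\alpha \partial^\alpha$, so that $L \notin N$.

If \eqref{e:steady} fails, then $v(P(x))$ lies above $C$. By Taylor's formula there is $\eta \in \Gamma$, lying above $H$, such that
\[
v\big(P(x|_\gamma) - P(x) + L(x - x|_\gamma)\big) \geq \gamma + \eta
\]
for all $\gamma \geq \gamma_1$. Since $\eta \notin H$, we may choose $\gamma \in \supp x$ so that $\gamma + \eta$ lies above $C$. On the other hand, $L(x - x|_\gamma)$ is supported in $H + C = C$. It is therefore an initial part of the series $-P(x|_\gamma) \in E$. Hence $Lx \in E$, a contradiction.

This proves (1), and shows that $\fp$ is generated by the $Lz - Lx$. For (2), apply Lemma \ref{l:syzygy} to $N$, with $F = E_H$, and take $Q_j = L_jz - L_jx$.
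\end{proof}

\begin{proposition} \label{p:embed}
\begin{itemize}
\item[(i)] Every good field has a $\lambda$-embedding, for every $\lambda$.
\item[(ii)] Every finite subset of $\K$ lies in the image of an $\mathrm{id}$-embedding of a good field.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), start from $k_E(t^{\Gamma_E})$ and use Zorn's lemma to take a maximal good subfield $E' \subseteq E$ to which the embedding extends. If $E' \neq E$, then Lemma \ref{l:extend} applies to an element of $E \setminus E'$ whose support has least order type. This contradicts maximality.

For (ii), note first that an $\mathrm{id}$-embedding extends when countably many monomials are adjoined. Indeed, suppose that $f_j \in E$ and that the $(c_j,\gamma_j)$ are distinct pairs, formed from a $k_E$-independent set of coefficients and a set of coset representatives of $\Gamma_E$. Then $\sum f_jc_jt^{\gamma_j}$ has value $\min_j (v(f_j) + \gamma_j)$ in both $\mathbb{H}$ and $\K$.

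It suffices to show that any $\mathrm{id}$-embedding $\iota$ of a good field can be extended so that its image contains a given $y \in \K$. Suppose not. For countable ordinals $\alpha$ we construct increasing good fields $E_\alpha$, extensions of $\iota$ to them, and series
\[
x_\alpha = \sum_{\beta < \alpha} c_\beta t^{\gamma_\beta} \in E_\alpha.
\]
Here $c_\beta t^{\gamma_\beta}$ is the leading monomial of $y - \iota x_\beta$, and the $\gamma_\beta$ will be strictly increasing. At a successor stage we adjoin this monomial.

At a limit stage, let $\fp_\alpha$ be the ideal of $x_\alpha$ over $\bigcup_{\beta < \alpha}E_\beta$, and let $Z_\alpha \subseteq \K$ be the zero set of $\iota\fp_\alpha$. By the Ritt--Raudenbush basis theorem \cite{Kolchin}, $Z_\alpha$ is defined by a finite set $T_\alpha \subset \fp_\alpha$. It contains a limit, either by Lemma \ref{l:extend} or because $x_\alpha$ already lies in the union. Also $y$ is a limit, so $y \notin Z_\alpha$ by our assumption.

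In $\Bbbk((t))$, a non-empty closed set has a nearest point to any given element. By {\L}o\'s's theorem we may thus choose $x' \in Z_\alpha$ maximising $v(y - x')$. This $x'$ is again a limit, and we extend $\iota$ by $x_\alpha \mapsto x'$. Then $\gamma_\alpha > \gamma_\beta$ for all $\beta < \alpha$. Moreover
\[
\gamma_\alpha = \max_{z \in Z_\alpha} v(y - z)
\]
is determined by $T_\alpha$.

The coefficients of $T_\alpha$ lie in $E_\beta$ for some $\beta < \alpha$. By Fodor's pressing-down lemma, one $\beta$ serves for uncountably many $\alpha$. Since $E_\beta$ is countable, two of these have the same $T_\alpha$, and hence the same $\gamma_\alpha$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:finite}]
If the theorem fails, then for each $N$ there are $a_N \in \Sigma$ and $a_N' \in \Z^r \setminus \Q_{>0}\Sigma$ on which all integer linear forms with coefficients at most $N$ in absolute value have the same signs. These define $a,a' \in (\Z^*)^r$ on which all integer linear forms have the same signs. Also the system has a solution $(c,\phi)$ in $\K$ for $a$.

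By Proposition \ref{p:embed}(ii), $\phi$ is the image of a tuple $x$ from a good field $E$. We may assume that $E$ contains $c$, the $t^{a_j}$ and the real coefficients of the system. Then $(c,x)$ is a solution in $E$.

By quantifier elimination for divisible ordered abelian groups, and saturation, $a \mapsto a'$ extends to an order-preserving additive injection $\Gamma_E \to \Q^*$. Multiplying by a positive $\nu \in \Z^*$ which clears the countably many denominators, we obtain $\lambda : \Gamma_E \to \Z^*$ with $\lambda a = \nu a'$. The image of $(c,x)$ under a $\lambda$-embedding solves the system for $\nu a'$. Hence $a_N' \in \Q_{>0}\Sigma$ for almost all $N$, a contradiction.
\end{proof}

\section{Geometric programming with variable frames} \label{section:frames}

Throughout this section $\bth \in (0,1]^\ell$ is fixed. For vectors $\boldsymbol{v} = (v_{ij})_{i \in [\ell], j \in [n_i]}$ in $\R^p$, set
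\[
\Psi(\boldsymbol{v}) = \inf_{y} \, \det\bigg(\mathrm{Id} + \sum_{i,j} e^{y_{ij}}v_{ij}v_{ij}^*\bigg) \exp\bigg(-\sum_{i,j}\theta_iy_{ij}\bigg).
\]
By the Cauchy--Binet formula this is an unconstrained geometric program, whose coefficients are the Gram determinants of the subfamilies of $\boldsymbol{v}$. We need two facts from \cite[Section 2]{BGT} (see also \cite{BBBCF}). The value of such a program is continuous in its coefficients, and it is positive exactly when the Newton polytope contains the origin. Combining these with Edmonds' description \cite{Edmonds} of the independent set polytope of a matroid, we find that $\Psi$ is continuous, and that $\Psi(\boldsymbol{v}) > 0$ if and only if
\begin{equation} \label{e:rank}
\sum_{(i,j) \in I}\theta_i \leq \dim \mathrm{span}(v_{ij})_{(i,j) \in I} \qquad \text{for every set of indices $I$.}
\end{equation}
Our aim is to verify \eqref{e:rank} for frames which vary in an arbitrary measurable way.

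\subsection{From Pfaffian systems to foliations}

Let $K$ be a countable field of characteristic zero, with commuting derivations $\partial_1,\ldots,\partial_m$ and elements $u_j$ such that $\partial_ju_l = \delta_{jl}$. Put $df = \sum \partial_jf \, du_j$, and let $\hat{f} = \sum \partial^\alpha f \, h^\alpha/\alpha! \in K[[h]]$ be the Taylor series of $f$. For $i \in [\ell]$, let $z_i$ be a tuple in $K$ with independent differentials, let $V_i$ be their span, and put $K_i = \{f \in K : df \in V_i\}$.

The next lemma passes from a violation of \eqref{e:rank} by differential forms to a violation by functions. It is in the spirit of Miyaoka's observation \cite{Miyaoka} that destabilising subsheaves of a tangent bundle are foliations.

\begin{lemma} \label{l:Pfaff}
Suppose that each $W_i \subseteq V_i$ is spanned by $K_i$-linear combinations of the $dz_i$, and that $\dim \sum_i W_i < \sum_i \theta_i \dim W_i$. Then there are a countable purely transcendental extension $\widetilde{K}$ of $K$, series $\sigma_1,\ldots,\sigma_c \in \widetilde{K}[[h]]$ which vanish at $0$ and have independent differentials there, and integers $c_i$ with
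\[
c < \sum_i \theta_ic_i,
\]
such that the following holds. For each $i$, some $c_i$ of the $\sigma_j$ are power series in the remaining $\sigma_j$ and $\hat{z}_i - z_i$.
\end{lemma}
\begin{proof}
For a purely transcendental extension $\widetilde{K} = K(w_\beta)$, let $\Omega$ be the $\widetilde{K}$-space with basis $du_j, dw_\beta$, and extend $d$. We consider only derivations which factor through $d$, that is, which obey the chain rule on $K$. They are closed under commutators and act on $\Omega$ by Lie differentiation. Since $d^2 = 0$, we have
\begin{equation} \label{e:Cartan}
df = \sum f_\beta \, dg_\beta \text{ with the $dg_\beta$ independent} \quad \Longrightarrow \quad df_\beta \in \mathrm{span}(dg_{\beta'})_{\beta'}.
\end{equation}
From now on $V$ and $V_i$ denote the $\widetilde{K}$-spans of the $du_j$ and of the $dz_i$.

A \emph{system} is a countable such $\widetilde{K}$, with a finite set $\Delta$ of commuting derivations, such that $V$ generates $\Omega$ over $D = \widetilde{K}[\Delta]$. The ring $D$ is a Noetherian domain, so it has a skew field of fractions $\cD$. Put $\Omega_i = DV_i$ and $\widetilde{K}_i = \{f : df \in \Omega_i\}$.

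A \emph{family} $\mathbf{N}$ consists of left subspaces $N \subseteq \cD \otimes_{\widetilde{K}} V$ and $N_i \subseteq N$, where $N_i$ is spanned by $\widetilde{K}_i[\Delta]$-combinations of the $1 \otimes dz_i$. Families are closed under componentwise sums and intersections. The function
\[
e(\mathbf{N}) = \sum_i \theta_i \dim N_i - \dim N
\]
satisfies $e(\mathbf{N} + \mathbf{N}') + e(\mathbf{N} \cap \mathbf{N}') = e(\mathbf{N}) + e(\mathbf{N}')$. Let $P$ be the kernel of $\cD \otimes V \to \cD \otimes_D \Omega$, and let $P_i = P \cap (\cD \otimes V_i)$. By \eqref{e:Cartan}, these form a family $\mathbf{P}$.

\emph{Step 1: if $\mathbf{N} \supseteq \mathbf{P}$, there is another system with $e(\mathbf{P}') \geq e(\mathbf{N})$.} Let $M \subseteq \Omega$ be the image of $N \cap (D \otimes V)$. Let $M_i \subseteq M \cap \Omega_i$ be the submodule generated by the images of the combinations spanning $N_i$. The $D$-modules $\Omega/M$ and $\Omega_i/M_i$ have ranks $m - \dim N$ and $\dim V_i - \dim N_i$.

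Choose elements $g_\beta = g_\beta^{(0)}$ whose differentials form a basis of $\Omega/M$. We may include among them all $\Delta$-derivatives of $m - \dim N$ suitable $u_j$. Adjoin indeterminates $g_\beta^{(b)}$, $b \geq 1$, to obtain $\widetilde{K}'$. Let $\partial$ be the derivation which annihilates $M$ and sends $g_\beta^{(b)}$ to $g_\beta^{(b+1)}$. Extend each $\delta \in \Delta$ by $\delta g_\beta^{(b)} = \partial^b\delta g_\beta$. Since $M$ is $\Delta$-stable, $[\delta,\partial]$ annihilates $M$ and all $g_\beta^{(b)}$, so it vanishes. It follows that $\Delta \cup \{\partial\}$ is a commuting set, and we have a new system. By construction $\Omega'$ has rank at least $m - \dim N$, so $\dim P' \leq \dim N$.

The space $M_i$ is spanned by forms $\omega = \sum f \, dg$ with $f,g \in \widetilde{K}_i$. As $\omega(\partial) = 0$, Cartan's formula gives $\partial\omega = \iota_\partial d\omega \in \widetilde{K}'\Omega_i$. Filter $\Omega_i'$ by order in $\partial$. After the first, each graded piece is then a quotient of $\widetilde{K}' \otimes (\Omega_i/M_i)$ as a $\widetilde{K}'[\Delta]$-module. So $\Omega_i'$ has rank at most $\dim V_i - \dim N_i$, which means that $\dim P_i' \geq \dim N_i$.

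\emph{Step 2: an extremal system.} The function $e$ takes finitely many values, so we may choose a system maximising $e(\mathbf{P})$. Step 1, applied with $\Delta = \emptyset$ to the $W_i$, shows that $e(\mathbf{P}) > 0$. It also gives $e(\mathbf{N} + \mathbf{P}) \leq e(\mathbf{P})$, and hence
\[
e(\mathbf{N} \cap \mathbf{P}) \geq e(\mathbf{N})
\]
for every family $\mathbf{N}$.

The automorphisms $\delta \mapsto \delta + \xi_\delta$ of $\cD$, where $\xi \in \Q^\Delta$, preserve families and $e$. The same inequality therefore holds for every translate of $\mathbf{P}$. Consequently the intersection $\mathbf{S}$ of all these translates, which is a finite intersection, has $e(\mathbf{S}) > 0$.

The module $S \cap (D \otimes V)$ is invariant under translations, and so under formal differentiation with respect to each $\delta$. If it contains $\sum \delta^\alpha \otimes \omega_\alpha$, then it contains every $\omega_\alpha$, by downward induction on $|\alpha|$. Thus $S = \cD \otimes S^0$, where $S^0 = P \cap V$. With $c = \dim S^0$ and $c_i = \dim(S^0 \cap V_i)$, we obtain $c < \sum \theta_ic_i$.

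\emph{Step 3: integration.} We have $S^0 = V \cap T$, where $T$ is the torsion submodule of $\Omega$. Exterior differentiation induces a $D$-linear map $T \to \Lambda^2(\Omega/T)$, and the target is torsion-free. Indeed, $\Omega/T$ embeds in a free module, and a tensor product $D \otimes_{\widetilde{K}} M$ with the Leibniz action is torsion-free, as one sees by filtering by order in the first factor. So the map is zero, and the derivations annihilating $T$ are closed under commutators.

Put $s = m - c$. After reordering, $du_1,\ldots,du_s$ is a basis of $V/S^0$. Extend it to a basis of $\Omega/T$ consisting of exact forms. The dual derivations $D_1,\ldots,D_s$ commute, and the matrix $(D_bz_i)$ has rank $\dim V_i - c_i$. Extend $\partial'' = (\partial_{s+1},\ldots,\partial_m)$ to $\widetilde{K}$ by killing a transcendence basis, and define a homomorphism
\[
\Theta : \widetilde{K} \to \widetilde{K}[[\sigma,\tau]], \qquad \Theta f = \sum_{\alpha,\beta} \frac{\sigma^\alpha\tau^\beta}{\alpha!\beta!} (\partial'')^\alpha D^\beta f.
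\]
Then $h = \Theta u - u$ is a formal change of coordinates, and $\Theta f = \hat{f}(h)$ for $f \in K$ by the chain rule. Since $\partial_{\tau_b}\Theta z_i = \Theta(D_bz_i)$, the Jacobian of $(\sigma,\hat{z}_i)$ has rank $c + \dim V_i - c_i$, both at the origin and over the fraction field. The formal constant rank theorem completes the proof.
\end{proof}

\subsection{Feasibility almost everywhere}

Write $\I = [0,1]$. We call a mapping \emph{$k$-bounded} if it is $C^k$ and all its partial derivatives of orders $1,\ldots,k$ are bounded by $1$. The \emph{complexity} of a semialgebraic set is a bound for the number and degrees of the polynomials describing it. We use the following parametrisation theorem of Yomdin and Gromov.

\begin{theorem} \label{t:YG} \cite{Yomdin, Gromov, Burguet}
A compact semialgebraic subset of a fixed box, of dimension at most $m$ and complexity at most $d$, is the union of the images of at most $C$ semialgebraic $k$-bounded mappings on $\I^m$, each of complexity at most $C$. Here $C$ depends only on $k$, $d$ and the box.
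\end{theorem}

Let $\mathscr{R} = \mathrm{O}(n_1) \times \cdots \times \mathrm{O}(n_\ell)$. Given mappings $\varpi_i : \I^p \to [-1,1]^{n_i}$, we associate with a point $Z = (X,R_1,\ldots,R_\ell)$ of $\I^p \times \mathscr{R}$ the quantities
\[
Y_i = \varpi_i(X), \qquad Z_i = (Y_i,R_i), \qquad v_{ij} = d\varpi_i(X)^*R_ie_j.
\]

\begin{proposition} \label{p:frames}
For each $\kappa > 0$ there is $N$, depending also on $\bth$ and the dimensions, with the following property. Let the $\varpi_i$ be $N$-bounded and let $\mu$ be a finite Borel measure on $\I^p \times \mathscr{R}$. Suppose that there are probability measures $\nu_i$ such that
\begin{equation} \label{e:hyper}
\mu(Z_i \in G_i \text{ for all $i$}) \leq 2\prod_i \nu_i(G_i)^{\theta_i}
\end{equation}
for all Borel sets $G_i$. Suppose also that, for some $C < \infty$,
\begin{equation} \label{e:noncon}
\mu(|Y_{ij} - g(Y_i')| < \rho) \leq C\rho^\kappa
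\end{equation}
whenever $0 < \rho < 1$, $Y_{ij}$ is a coordinate of $Y_i$, and $g$ is a polynomial in the other coordinates $Y_i'$, of degree at most $N$ and with coefficients bounded by $1/\rho$. Then $\Psi(\boldsymbol{v}) > 0$ holds $\mu$-almost everywhere.
\end{proposition}

\begin{proof}
Suppose not. Then there are a set $I$ and counterexamples for a sequence $N \to \infty$ in which, after restriction, $\mu = \mu_N$ is non-zero and carried by points where \eqref{e:rank} fails for $I$. Dependence on $N$ is usually suppressed.

\emph{Step 1: a parametrisation.} Regard $Z$ as a point in a fixed box. Let $\kappa_m(N)$ be the supremum of those $b \in [0,1]$ such that, for every $d$, the $\rho$-neighbourhoods of compact semialgebraic subsets of the box with dimension at most $m$ and complexity at most $d$ have measure $O_{N,d}(\rho^b)$. This equals $1$ for $m = -1$ and $0$ for the full dimension. Along a subsequence there are thus $m \geq 0$, $\beta \in (0,1)$ and $\varepsilon_N \to 0$ with
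\[
\kappa_m(N) < \varepsilon_N \qquad \text{and} \qquad \kappa_{m-1}(N) > 2\beta.
\]

By Theorem \ref{t:YG}, for each $N$ there are arbitrarily small $\rho$ with the following property. There are an $N$-bounded semialgebraic mapping $\psi = (\psi_X,\psi_{R_1},\ldots,\psi_{R_\ell})$ from $\I^m$ to the box, of complexity independent of $\rho$, a Borel set $A$, and a Borel function $\xi : A \to \I^m$, such that
\[
\mu(A) \geq \rho^{\varepsilon_N} \qquad \text{and} \qquad |Z - \psi(\xi)| \leq \rho \text{ on $A$.}
\]
Choose $\rho = \rho_N \to 0$ so small that all constants depending only on $N$, including that in \eqref{e:noncon}, are at most $\log(1/\rho)$. Apply the bound on $\kappa_{m-1}$ to images of hypersurfaces under $\psi$. For fixed $b \in (0,1)$ and $d$, and for large $N$, we get
\begin{equation} \label{e:walls}
\mu\big(Z \in A : \mathrm{dist}(\xi, \{P = 0\} \cup \partial\I^m) \leq \rho^b\big) \leq \rho^{b\beta}
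\end{equation}
for all non-zero polynomials $P$ of degree at most $d$.

\emph{Step 2: a generic base point.} Let $\mathcal{R}$ be the countable ring generated by the coordinates $u_j$ of $\I^m$, the components of $\psi$ and of the $\varpi_i \circ \psi_X$, and all their derivatives. Its elements are sequences of functions, defined for large $N$, whose derivatives of each fixed order are bounded.

Fix $f \in \mathcal{R}$ and a rational $b \in (0,1)$, and put $a = b\beta/(4m+5)$. We claim that the points of $A$ at which
\begin{equation} \label{e:bad}
|f(\xi)| \leq \rho^b \qquad \text{and} \qquad |\nabla f(\xi)| \geq \rho^a
\end{equation}
have measure $O(\rho^{b\beta/4})$. Cover $\I^m$ by $O(\rho^{-am})$ cubes of side $\rho^a$. On each, approximate $f$ in $C^1$ to within $\rho^b$ by a Taylor polynomial $P$ of fixed degree. Moving along the gradient, we see that a point satisfying \eqref{e:bad} lies within $O(\rho^{b-a}) \leq \rho^{b/2}$ of $\{P = 0\}$. So the claim follows from \eqref{e:walls}.

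For $Z^0 \in A$, put $\xi^0 = \xi(Z^0)$ and $A_r = \{Z \in A : |\xi - \xi^0| \leq r\}$. The points $Z^0$ with $\mu(A_r) < r^{m+1}$ have measure $O(r)$. For $r = \rho^b$, all these exceptional sets have measure $o(\mu(A))$. By a diagonal choice of $Z^0$ we may arrange that, for each $f$ and $b$ and all large $N$, \eqref{e:bad} fails at $\xi^0$ and
\begin{equation} \label{e:ball}
\mu(A_r) \geq r^{m+1} \qquad (r = \rho^b).
\end{equation}

Fix a non-principal ultrafilter on our set of $N$. Statements below hold for almost all $N$. Call a real sequence \emph{tame} if it is $O(\rho^{-\varepsilon})$ for every $\varepsilon > 0$, and \emph{negligible} if it is $O(\rho^{\varepsilon})$ for some $\varepsilon > 0$. The tame sequences modulo the negligible ones form a field $F \supseteq \R$. Evaluation at $\xi^0$ maps $\mathcal{R}$ to $F$, and its kernel is closed under differentiation because \eqref{e:bad} fails. The image therefore generates a field $K \subset F$ of the kind considered before Lemma \ref{l:Pfaff}.

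Formal identities over $F$ give estimates in the following way. Consider an identity in $F[[h]]$ between compositions of power series, some of which are Taylor series of coordinates of the $Z_i$. Given $q$, truncate every series after degree $q$ and choose tame representatives of the coefficients. Substitute $\xi - \xi^0$ for $h$, and the actual coordinates of the $Z_i$ for their Taylor series. On $A_r$, the error is a negligible quantity plus a tame multiple of $r^{q+1}$. It is thus less than $r^q$ if $r = \rho^b$ and $b$ is small enough.

\emph{Step 3: the Pfaffian system.} Write $y_i$ and $R_i$ for the images in $K$ of $\varpi_i \circ \psi_X$ and $\psi_{R_i}$. The components of $y_i$ have independent differentials. Otherwise, by the formal constant rank theorem, one component of $\hat{y}_i - y_i$ would be a power series in the others. Then \eqref{e:noncon} and \eqref{e:ball} would give $r^{m+1} \leq \log(1/\rho)r^{q\kappa}$, which is false for large $q$.

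Let $z_i$ be a subtuple of $(y_i,R_i)$ whose differentials form a basis for those of the whole tuple. Let $W_i$ be spanned by the forms $\langle R_ie_j, dy_i \rangle$ with $(i,j) \in I$. These are independent, since $R_i$ is orthogonal, and their coefficients lie in $K_i$ by \eqref{e:Cartan}. They are the images under $d\psi_X^*$ of the vectors $v_{ij}(Z^0)$, viewed over $F$. Since \eqref{e:rank} fails at $Z^0$, Lemma \ref{l:Pfaff} applies. As $F$ has uncountable transcendence degree, we may embed $\widetilde{K}$ in $F$ over $K$.

Fix a large $q$, and then $r = \rho^b$ as in Step 2, with $bq < 1$. Truncation gives a polynomial mapping $\sigma = \sigma(\xi)$ into $\R^c$, with tame coefficients, whose differential at $\xi^0$ has a tame right inverse. It has two properties on $A_r$.
\begin{itemize}
\item[(a)] The point $\sigma$ lies within $r^q$ of a set $\Gamma_i(Z_i) \subset \R^c$, which is the graph of a polynomial mapping of degree at most $q$ in $c - c_i$ of the coordinates.
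\item[(b)] For non-zero polynomials $P$ of any fixed degree, the points at which $\sigma$ lies within $r^q$ of $\{P = 0\}$ have measure at most $r^{(q-1)\beta}$.
\end{itemize}
For (b), note that at such points $\xi$ lies within $r^{q-1}$ of $\{P \circ \sigma = 0\}$, and use \eqref{e:walls}.

\emph{Step 4: partitioning.} Let $D$ be a large integer. Constants $C$ may now depend on $q$ but not on $D$. Suppose that $B \subseteq A_r$, that $\mu(B) \geq 2r^{(q-1)\beta}$, and that $Z_i \in G_i$ on $B$.

The polynomial partitioning argument of Guth--Katz \cite{GK} gives a non-zero $P$ of degree at most $D$ such that each component of $\{P \neq 0\}$ has $\sigma_*(\mu|_B)$-measure at most $CD^{-c}\mu(B)$. There are at most $CD^c$ components, and each $\Gamma_i(z)$ meets at most $CD^{c-c_i}$ of them \cite{Warren}. Remove the points in (b). At least $D^c/C$ components retain measure at least $D^{-c}\mu(B)/C$.

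For such a component, let $B'$ be the remaining part of $B$ mapped into it, and let $G_i'$ be the set of $z \in G_i$ for which $\Gamma_i(z)$ meets it. By (a), $Z_i \in G_i'$ on $B'$. Averaging over the components, we find one with
\[
\mu(B') \geq C^{-1}D^{-c}\mu(B) \qquad \text{and} \qquad \nu_i(G_i') \leq CD^{-c_i}\nu_i(G_i) \text{ for all $i$.}
\]

Put $\eta = \sum \theta_ic_i - c > 0$. If $D$ is large, this step multiplies $\mu(B)$ by at least $D^{-c-1}$, and the ratio $\mu(B)/\prod \nu_i(G_i)^{\theta_i}$ by at least $D^{\eta/2}$. Starting from $A_r$, we can take $j$ steps as long as $D^{-(c+1)j}r^{m+1} \geq 2r^{(q-1)\beta}$. Then \eqref{e:hyper} gives $r^{m+1}D^{j\eta/2} \leq 2$. If $q$ is large enough in terms of $m$, $\beta$ and $\eta$, this fails for the largest such $j$ as $N \to \infty$.
\end{proof}

\section{The nonlinear Brascamp--Lieb polyhedron} \label{section:poly}

Recall that smooth semialgebraic mappings are real-analytic.

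\begin{theorem} \label{t:main}
Let $U \subseteq \R^n$ be open and semialgebraic, and let the mappings $\pi_i : U \to \R^{n_i}$ be smooth and semialgebraic. Then $\mathcal{Q}(\bpi)$ is a convex polytope with rational vertices, and
\[
s\mathcal{Q}(\bpi) \subseteq \mathcal{P}(\bpi) \subseteq \mathcal{Q}(\bpi) \qquad \text{for all $0 \leq s < 1$.}
\]
\end{theorem}

\subsection{Jacobian inequalities}

For a real closed field $R \supseteq \R$, we write $U(R)$ for the subset of $R^n$ defined by the same conditions as $U$.

\begin{lemma} \label{l:formal}
If $\bth \in \mathcal{Q}(\bpi)$, then \eqref{e:arcs} holds for all $\phi \in R[[t,u]]^n$ with $\phi(0,0) \in U(R)$.
\end{lemma}
\begin{proof}
Suppose that $t^au^\alpha$ occurs in the Jacobian of $\phi$. Take integers $a_i \leq \ord(\pi_i \circ \phi)$ and $q \geq 1$. By the Tarski--Seidenberg principle there is a real polynomial mapping $\widetilde{\phi}$, based in $U$, with two properties. First, $t^au^\alpha$ occurs in its Jacobian. Second, no $t^bu^\beta$ with $b < a_i$ and $|\beta| < qa_i$ occurs in a maximal minor of $\partial_u(\pi_i \circ \widetilde{\phi})$. Applying \eqref{e:arcs} to $\widetilde{\phi}(t^q,tu)$ gives $qa + |\alpha| + n \geq q\sum \theta_ia_i$. Now let $q \to \infty$.
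\end{proof}

For a mapping $\psi$ on a unit cube, let $\cJ(\psi)$ be the largest supremum norm of a maximal minor of $d\psi$. In order to have a finite extremal problem later, we thicken the data. Put $p = n + \sum n_i$ and
\[
\pi_i^\tau(x,w) = \pi_i(x) + \tau w_i \qquad (w = (w_i)_i \in \R^{p-n}, \ 0 \leq \tau \leq 1).
\]

\begin{lemma} \label{l:Jacobian}
Let $K \subset U$ be a closed cube, and suppose that $0 < \theta_i < \theta_i^0$ for all $i$, where $\bth^0 \in \mathcal{Q}(\bpi)$. If $k$ is large enough, then
\[
\cJ(\phi) \leq C\prod_i \cJ(\pi_i^\tau \circ \phi)^{\theta_i}
\]
uniformly in $\tau$ and in $k$-bounded mappings $\phi : \I^p \to K \times \I^{p-n}$.
\end{lemma}
\begin{proof}
We may assume that $\bth^0$ is rational. We first prove the inequality with exponents $\bth^0$, for polynomial $\phi$ of bounded degree with values in a slightly larger closed box. If it fails, the curve selection lemma gives an analytic family $\phi(t,u) = (x,w)$ and $\tau = \tau(t)$ with
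\[
\ord \phi < \sum_i \theta_i^0 \ord(\pi_i^\tau \circ \phi).
\]
Let $R$ be the real closure of $\R(u_1,\ldots,u_p)$, with the $u_j$ infinitesimal. The $R[[t]]$-combinations of the $\partial/\partial u_j$ which annihilate $w$ form a direct summand of rank $n$, closed under commutators. After reordering, it has a basis $D_1,\ldots,D_n$ with $D_ju_l = \delta_{jl}$ for $l \leq n$, and these derivations commute.

Put $\psi(t,h) = \sum_\alpha D^\alpha x \, h^\alpha/\alpha!$. Completing the $D_j$ to a basis makes the Jacobian matrix of $\phi$ block triangular, so $\ord \psi \leq \ord \phi$. Since $D_j(\pi_i \circ x) = D_j(\pi_i^\tau \circ \phi)$, we also have $\ord(\pi_i \circ \psi) \geq \ord(\pi_i^\tau \circ \phi)$. This contradicts Lemma \ref{l:formal}.

Now let $\phi$ be $k$-bounded. Take a subcube of small side $r$ containing a point where $\cJ(\phi)$ is attained, and rescale it to $\I^p$. Applying the above to the Taylor polynomial of degree $k-1$ at that point gives
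\[
r^p\cJ(\phi) \leq C\prod_i \big(\cJ(\pi_i^\tau \circ \phi) + r^k\big)^{\theta_i^0}.
\]
Suppose that $p/k \leq \min_i(\theta_i^0 - \theta_i)$. The lemma follows on taking $r^k$ to be a small multiple of $\min_i \cJ(\pi_i^\tau \circ \phi)$, or on letting $r \to 0$ if this minimum is zero.
\end{proof}

\subsection{From Jacobians to sets}

\begin{proposition} \label{p:sets}
For $K$ and $\bth$ as in Lemma \ref{l:Jacobian}, we have $|E| \leq C\prod_i |\pi_i(E)|^{\theta_i}$ for all compact $E \subseteq K$.
\end{proposition}
\begin{proof}
Choose $\kappa > 0$ with $(1+\kappa)\theta_i < \theta_i^0$ for all $i$, and put $\kappa' = \frac{1}{2}\kappa\min_i \theta_i$. Fix $k \geq 2p/\kappa'$ which exceeds the integer $N$ given by Proposition \ref{p:frames} for $\kappa'$, and for which Lemma \ref{l:Jacobian} holds with exponents $(1+\kappa)\bth$. Constants may depend on $k$ but not on $\tau$.

\emph{Step 1: an extremal problem.} Fix $\tau > 0$. A \emph{rescaling} consists of $k$-bounded mappings $\phi : \I^p \to K \times \I^{p-n}$ and $\varpi_i : \I^p \to [-1,1]^{n_i}$, together with diffeomorphisms $\phi_i$ of $\R^{n_i}$ having constant absolute Jacobians $J_i$, such that
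\[
\pi_i^\tau \circ \phi = \phi_i \circ \varpi_i.
\]
By Lemma \ref{l:Jacobian},
\begin{equation} \label{e:J}
\cJ(\phi) \leq C\prod_i J_i^{(1+\kappa)\theta_i}.
\end{equation}
Let $\Lambda_\tau$ be the best constant in
\begin{equation} \label{e:Lambda}
|\phi(E)| \leq \Lambda_\tau \prod_i \big(J_i^{1+\kappa}|E_i|\big)^{\theta_i}, \qquad E = \bigcap_i \varpi_i^{-1}(E_i),
\end{equation}
over all rescalings and all compact $E_i$. We may take $E_i \subseteq [-1,1]^{n_i}$. Integrating first in $w$ gives $|\phi(E)| \leq C\prod_i \min\{1,\tau^{-n_i}J_i|E_i|\}$, so $\Lambda_\tau$ is finite.

It is enough to show that $\Lambda_\tau$ stays bounded as $\tau \to 0$. Indeed, $K \times \I^{p-n}$ is covered by boundedly many small cubes, each of which gives a rescaling with $J_i = 1$. Applying \eqref{e:Lambda} to $C\tau$-neighbourhoods of the projections of a compact subset of $K$, and letting $\tau \to 0$, then proves the proposition.

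Suppose instead that $\Lambda_\tau \to \infty$ along a sequence. For each $\tau$, choose a rescaling and sets $E_i$ of positive measure which attain \eqref{e:Lambda} up to a factor $2$. Let $\mu$ be the image of normalised Lebesgue measure on $\phi(E)$ under a Borel section $\phi(E) \to E$. By \eqref{e:Lambda} and inner regularity,
\begin{equation} \label{e:hyper0}
\mu\Big(\bigcap_i \varpi_i^{-1}(G_i)\Big) \leq 2\prod_i \bigg(\frac{|G_i \cap E_i|}{|E_i|}\bigg)^{\theta_i}
\end{equation}
for all Borel sets $G_i$. By \eqref{e:J}, $\mu$ has density at most
\begin{equation} \label{e:density}
\frac{\cJ(\phi)}{|\phi(E)|} \leq \frac{C}{\Lambda_\tau}\prod_i |E_i|^{-\theta_i}.
\end{equation}

\emph{Step 2: non-concentration.} We verify \eqref{e:noncon} with exponent $\kappa'$, uniformly in $\tau$, by the covering argument of Yomdin \cite{Yomdin}. Given $i$, $j$, $\rho$ and $g$, the function $f = \rho^{-1}(y_j - g(y')) \circ \varpi_i$ has $C^k$ norm $O(\rho^{-2})$. Divide $\I^p$ into cubes of side about $\rho^{2/k}$. On each rescaled cube, $f$ is a polynomial $P$ of degree less than $k$ plus a function of bounded $C^k$ norm. Apply Theorem \ref{t:YG} to the graph of $P$ over $\{|P| \leq C\}$. This covers $\{|f| \leq 1\}$ by the images of $O(\rho^{-2p/k})$ mappings $\chi : \I^p \to \I^p$, for which $\chi$ and $f \circ \chi$ have bounded $C^k$ norms.

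Use $\rho^{-1}(y_j - g(y'))$ in place of $y_j$ as a coordinate on $\R^{n_i}$. After a bounded subdivision and translations, each $\phi \circ \chi$ belongs to a rescaling in which $J_i$ is replaced by $\rho J_i$ and the other Jacobians are unchanged. Applying \eqref{e:Lambda} to the same sets in these new coordinates gives $\mu(\chi(\I^p)) \leq 2\rho^{\kappa\theta_i}$. Hence $\mu(|f| \leq 1) \leq C\rho^{\kappa'}$.

\emph{Step 3: frames.} We use optimal transport, as in Barthe's proof \cite{Barthe} of the linear inequality (see also \cite{Curved} for transport methods in the transversal nonlinear setting). By the theorems of Brenier \cite{Brenier} and McCann \cite{McCann}, there is a convex $1$-Lipschitz function $\varphi_i$ on $\R^{n_i}$ whose Alexandrov Hessian $A_i$ satisfies $\det A_i = b_i/|E_i|$ almost everywhere on $E_i$. Here $b_i$ is the volume of the unit ball. By \eqref{e:hyper0}, the exceptional set pulls back to a $\mu$-null set.

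For large $C$, the function $\Phi(u) = \sum_i \varphi_i(\varpi_i(u)) + C|u|^2$ is convex on $\I^p$ and has bounded gradient. Therefore $\int \det \nabla^2\Phi \leq C$. Moreover, $\mu$-almost everywhere,
\[
\nabla^2\Phi \succeq \mathrm{Id} + \sum_i d\varpi_i^*(A_i \circ \varpi_i)d\varpi_i.
\]
Choose Borel functions $R_i : E_i \to \mathrm{O}(n_i)$ which diagonalise $A_i$, and lift $\mu$ to $\I^p \times \mathscr{R}$ by setting $R_i = R_i(\varpi_i(X))$. Testing the infimum defining $\Psi$ on the eigenvalues of the $A_i$, and using \eqref{e:density}, we obtain
\[
\int \Psi(\boldsymbol{v}) \, \mathrm{d}\mu \leq C\prod_i |E_i|^{\theta_i} \int \det \nabla^2\Phi \, \mathrm{d}\mu \leq \frac{C}{\Lambda_\tau}.
\]
Also \eqref{e:hyper0} gives \eqref{e:hyper}, where $\nu_i$ is the law of $(y,R_i(y))$ for $y$ uniform on $E_i$.

Pass to a subsequence along which the $\varpi_i$ converge in $C^{k-1}$, and the probability measures $\mu$ and $\nu_i$ converge weakly. The bound \eqref{e:noncon} concerns open sets, and so passes to the limit. So does \eqref{e:hyper}: first for compact $G_i$, by using shrinking neighbourhoods, and then in general by inner regularity. Since $\Psi$ is continuous, the limit also satisfies $\int \Psi(\boldsymbol{v}) \, \mathrm{d}\mu = 0$. This contradicts Proposition \ref{p:frames}.
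\end{proof}

\subsection{The polyhedron}

\begin{proof}[Proof of Theorem \ref{t:main}]
We first show that $\mathcal{Q}(\bpi)$ is a rational polytope. With $\Bbbk$ as in Section \ref{section:finite}, let $\Sigma$ be the set of $(a_0,\ldots,a_\ell) \in \mathbb{N}_0^{\ell+1}$ for which there is $\phi \in \Bbbk[[t]]^n$ such that $\phi|_{t=0} \in U(\Bbbk)$,
\[
v(\det \partial\phi) \leq a_0,
\]
and every maximal minor of $d\pi_i(\phi)\partial\phi$ has order at least $a_i$. Then $\bth \in [0,1]^\ell$ belongs to $\mathcal{Q}(\bpi)$ if and only if
\begin{equation} \label{e:dual}
a_0 \geq \sum_i \theta_ia_i \qquad \text{for all $a \in \Sigma$.}
\end{equation}
One implication holds because $\R[t,u] \subset \Bbbk[[t]]$. The other follows from Lemma \ref{l:formal}, applied to $\sum_\alpha \partial^\alpha\phi \, h^\alpha/\alpha! \in \Bbbk[[t,h]]^n$.

The conditions on $\phi$ can be restated as follows. There are $x \in \Bbbk^n$ and a positive $c \in \Bbbk$ such that the ball of radius $2c$ about $x$ lies in $U(\Bbbk)$, $|\phi - x| \leq c$, $|\det \partial\phi| \geq ct^{a_0}$, and the minors above are at most $c^{-1}t^{a_i}$ in absolute value. Since $d\pi_i$ is semialgebraic, these conditions, together with $t^{a_j} \leq 1$, have the form required in Theorem \ref{t:finite}. The closure of $\Q_{>0}\Sigma$ is therefore a finite union of rational polyhedral cones. It suffices to impose \eqref{e:dual} on their finitely many rational generators, so $\mathcal{Q}(\bpi)$ is a rational polytope.

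Next let $\bth \in \mathcal{P}(\bpi)$, and let $\phi$ be as in \eqref{e:arcs}. After dilating $u$, the sets $E_t = \phi(t,\I^n)$ lie in a compact subset of $U$ for small $t > 0$. The area formula and B\'ezout's theorem give $|E_t| \gtrsim t^{\ord \phi}$. By taking a semialgebraic section, $\pi_i(E_t)$ is the image under $\pi_i \circ \phi(t,\cdot)$ of a subset of $\I^n$ of dimension at most $n_i$ and bounded complexity. Such a set has bounded $n_i$-dimensional measure, so $|\pi_i(E_t)| \lesssim t^{\ord(\pi_i \circ \phi)}$. Testing \eqref{e:BL} on the indicator functions of the $\pi_i(E_t)$ gives \eqref{e:arcs}.

Finally, let $\bth = s\bth^0$ with $\bth^0 \in \mathcal{Q}(\bpi)$ and $0 < s < 1$, and discard the indices with $\theta_i^0 = 0$. Normalise $\int f_i = 1$. On $\pi_i(K)$ we have
\[
f_i^{\theta_i} \leq \sum_{j \geq 0} 2^{j\theta_i}1_{E_{i,j}},
\]
where $E_{i,0} = \pi_i(K)$ and $E_{i,j} = \{f_i > 2^{j-1}\}$ for $j \geq 1$. Thus $|E_{i,j}| \lesssim 2^{-j}$. Apply Proposition \ref{p:sets}, with exponents $s'\bth^0$ where $s < s' < 1$, to the compact subsets of $K \cap \bigcap_i \pi_i^{-1}(E_{i,j_i})$. This bounds the left-hand side of \eqref{e:BL} by a convergent geometric series.
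\end{proof}

Taking $\pi_1(x,s) = \gamma(x,s)$, $\pi_2(x,s) = x$ and $\bth = (1/p,1-1/q)$, we obtain the following by duality.

\begin{corollary}
Let $\gamma$ be a smooth semialgebraic mapping on an open semialgebraic set $U$. Consider the points $(1/p,1/q) \in [0,1]^2$ for which the operator \eqref{e:Radon} is bounded from $L^p$ to $L^q$ for every $\chi \in C_c(U)$. The closure of this set is a (possibly degenerate) convex polygon with finitely many vertices, all of which are rational.
\end{corollary}

\begin{remark}
It is instructive to see how the Newton polytope of \cite{TW, Stovall} emerges from \eqref{e:arcs}. Suppose that each $\pi_i$ is a submersion whose kernel is spanned by a vector field $X_i$, and let $a = \ord \phi$ be finite. Then $\ord(\pi_i \circ \phi) = a - b_i$, where $b_i \geq 0$ is the order of the pole of $\phi^*X_i$ along $t = 0$. Thus \eqref{e:arcs} reads $(\sum \theta_i - 1)a \leq \sum \theta_ib_i$.

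Orders of poles are subadditive under Lie brackets. So if $n$ iterated brackets, containing $X_i$ a total of $d_i$ times, span at the base point, then $a \leq \sum d_ib_i$. Hence, when $\sum \theta_i > 1$, \eqref{e:arcs} holds whenever $\bth/(\sum \theta_i - 1)$ dominates a convex combination of such vectors $(d_i)$.
\end{remark}

\begin{remark}
Theorem \ref{t:main} does not decide which points on the outer boundary of $\mathcal{Q}(\bpi)$ are admissible, and the proof gives no bound on the number of vertices. We also leave open whether the region is a polytope for real-analytic mappings on a compact domain.
\end{remark}

\end{document}
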